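# A short proof of the strong laws for weighted sums of ψ-mixing random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Chen and Sung (2017) obtained two strong laws for weighted sums of centered, identically distributed ψ-mixing random variables with an arbitrary mixing rate. The weights have bounded Cesàro $\alpha$-th power means for some $\alpha>1$. A first moment suffices for a sequence of weights, and the moment of order conjugate to $\alpha$ suffices for a triangular array. We prove both laws together, under the original hypotheses, from one elementary lemma. The proof uses no earlier strong law, martingale theorem, maximal inequality or Rosenthal type inequality. We also give a short derivation of their consistency results for errors-in-variables regression with square-integrable ψ-mixing errors.

**Keywords** Strong law of large numbers · Weighted sum · ψ-Mixing · Exponential inequality · Errors-in-variables regression

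**Mathematics Subject Classification** 60F15 · 62J05

## 1 Introduction

Consider identically distributed random variables $\{X_n,n\ge1\}$ with mean zero, and real weights $\{a_{nk},n\ge1,1\le k\le n\}$. The strong consistency of a linear estimator often reduces to the statement

$$n^{-1}\sum_{k=1}^n a_{nk}X_k\to0\quad\text{a.s.}\tag{1.1}$$

A standard assumption on the weights is

$$\sup_{n\ge1}n^{-1}\sum_{k=1}^n|a_{nk}|^\alpha<\infty\tag{1.2}$$

for some $1<\alpha\le\infty$. For $\alpha=\infty$, (1.2) means that the array is bounded.

For independent variables, Choi and Sung (1987) proved (1.1) with bounded weights. Cuzick (1995) proved it under (1.2) and $E|X_1|^\beta<\infty$, where $1/\alpha+1/\beta=1$. Baxter et al. (2004) showed that a first moment is enough when the weights in (1.2) do not depend on $n$. We are concerned with these results under the following form of dependence.

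**Definition 1.1** Given random variables or random vectors $\{X_n,n\ge1\}$, put $\mathcal F_i^j=\sigma(X_k:i\le k\le j)$. Let $\psi(m)\in[0,\infty]$ be the least constant such that

$$|P(A\cap B)-P(A)P(B)|\le\psi(m)P(A)P(B)\tag{1.3}$$

for all $j\ge1$, $A\in\mathcal F_1^j$ and $B\in\mathcal F_{j+m}^\infty$. The sequence is *ψ-mixing* if $\psi(m)\to0$.

Blum et al. (1963) extended Kolmogorov's strong law to such sequences, however slowly $\psi(m)$ tends to zero. Hu et al. (2017) did the same for the three weighted laws above. In related work, Wu and Ding (2013) studied complete convergence for rowwise ψ-mixing arrays, and Yi et al. (2020) obtained Marcinkiewicz–Zygmund type weighted laws for variables assumed to satisfy a generalized Rosenthal type inequality.

The main results of Hu et al. (2017) are the next two theorems. The first concerns a sequence of weights.

**Theorem 1.1** *Suppose that $\{X_n,n\ge1\}$ is ψ-mixing and identically distributed, with $E|X_1|<\infty$ and $EX_1=0$. If the constants $a_k$ satisfy $\sup_n n^{-1}\sum_{k=1}^n|a_k|^\alpha<\infty$ for some $1<\alpha<\infty$, then*

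$$n^{-1}\sum_{k=1}^na_kX_k\to0\quad\text{a.s.}$$

*The choice $a_k=1$ gives $n^{-1}\sum_{k=1}^nX_k\to0$ a.s.*

The second concerns an array of weights.

**Theorem 1.2** *Let $1<\alpha\le\infty$ and $1/\alpha+1/\beta=1$. Suppose that $\{X_n,n\ge1\}$ is ψ-mixing and identically distributed, with $E|X_1|^\beta<\infty$ and $EX_1=0$. Then (1.1) holds for every array of constants satisfying (1.2).*

The simplest earlier proofs that we know are the original ones. There, Theorem 1.1 is reduced by Abel summation to a Chung type law, which rests on a strong law for mixing sequences proved with martingales (Hall and Heyde 1980, Theorem 2.20). Theorem 1.2 then requires Theorem 1.1, the Rosenthal type inequality of Shao (1988) for φ-mixing sequences, and a partition of the weights into size classes whose number depends on $\alpha$.

We replace all of these steps by one lemma, proved directly from (1.3). It is applied twice: to the bounded part of the variables for all $n$, and to the remaining part for $n=2^j$. The same two applications prove both theorems, including the case $\alpha=\infty$.

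The individual devices have known sources.

- Passing to residue classes modulo $m$ goes back to Blum et al. (1963).
- The truncated exponential estimate, with its logarithmic choice of parameter, is of the kind used by Bennett (1962) and Fuk and Nagaev (1971).
- Summability of a power of the row moments is the hypothesis in the complete convergence theorems for independent arrays of Hu et al. (1998) and Kruglov et al. (2006), extended to negative association by Chen et al. (2008). These are the closest relatives of our lemma.
- Combining positivity with a geometric subsequence is the idea of Etemadi (1981).
- Truncation at a fixed level followed by Hölder's inequality appears in the original proof of Theorem 1.2.

Our contribution is to show that one estimate of this type needs no mixing rate and controls both parts of the sum for both kinds of weights.

Section 2 contains the whole proof. Section 3 treats the application to regression. We write $I(A)$ for the indicator of an event $A$, and $\mathcal F_1^j$ is the trivial σ-field when $j\le0$.

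## 2 Lemma and Proofs

**Lemma 2.1** *Let $\{X_n,n\ge1\}$ be ψ-mixing, and for $1\le k\le n$ let $V_{nk}$ be a real Borel function of $X_k$. Let $1<p\le2$, $r\ge1$ and $T_n=\sum_{k=1}^n|V_{nk}|^p$. If*

$$K:=\sup_{n\ge1}\sum_{k=1}^nE|V_{nk}|<\infty\qquad\text{and}\qquad\sum_{n=1}^\infty E(T_n^r)<\infty,$$

*then $S_n:=\sum_{k=1}^n(V_{nk}-EV_{nk})\to0$ a.s.*

*Proof* Fix $m$ with $\psi(m)\le1$. If $U\ge0$ is bounded and $\mathcal F_1^{k-m}$-measurable, and $W$ is an integrable function of $X_k$, then

$$|E(UW)-EU\,EW|\le\psi(m)\,EU\,E|W|.\tag{2.1}$$

For $W\ge0$, this follows by integrating (1.3) for the events $\{U>x\}$ and $\{W>y\}$ over $x,y>0$. In general, write $W=W^+-W^-$.

We also use the inequality

$$e^{t\min(u,1)}\le1+tu+e^t|u|^p,\qquad t\ge0,\ u\in\mathbb R.\tag{2.2}$$

For $|u|\le1$, the exponential series gives $e^{tu}-1-tu\le e^tu^2\le e^t|u|^p$. For $u>1$, the left side of (2.2) is $e^t$. For $u<-1$, it is at most $1$, while $t|u|\le e^t|u|^p$.

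Put $D_{nk}=\min(V_{nk},1)-EV_{nk}-\psi(m)E|V_{nk}|$. For $U$ as above, (2.2) and (2.1) give

$$E\big(Ue^{t\min(V_{nk},1)}\big)\le EU\,\Big\{1+tEV_{nk}+t\psi(m)E|V_{nk}|+2e^tE|V_{nk}|^p\Big\}.$$

Since $1+x\le e^x$, it follows that

$$E\big(Ue^{tD_{nk}}\big)\le EU\,\exp\big(2e^tE|V_{nk}|^p\big).\tag{2.3}$$

Let $J$ consist of the indices $1\le k\le n$ in one residue class modulo $m$. Each $e^{tD_{nk}}$ is a bounded function of $X_k$, so (2.3) removes these factors one at a time, starting from the largest $k\in J$. Hence, by Markov's inequality,

$$P\Big\{\sum_{k\in J}D_{nk}>r\Big\}\le e^{-tr}E\prod_{k\in J}e^{tD_{nk}}\le\exp\big(-tr+2e^tET_n\big).$$

By Jensen's inequality, $(ET_n)^r\le E(T_n^r)\to0$. For large $n$ we may therefore take $t=-\log ET_n$, which gives

$$P\Big\{\sum_{k\in J}D_{nk}>r\Big\}\le e^2(ET_n)^r\le e^2E(T_n^r).$$

(If $ET_n=0$, the probability is zero.) This bound is summable in $n$. Applying the Borel–Cantelli lemma to each of the $m$ classes, we find that a.s. $\sum_{k=1}^nD_{nk}\le mr$ for all large $n$.

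Moreover $\sum_nT_n^r<\infty$ a.s., so eventually $T_n\le1$, and then $\min(V_{nk},1)=V_{nk}$ for every $k\le n$. Thus

$$\limsup_{n\to\infty}S_n\le mr+\psi(m)K\quad\text{a.s.}$$

For $\lambda>0$, the arrays $\pm\lambda V_{nk}$ satisfy the same hypotheses, with $\lambda K$ in place of $K$. Therefore

$$\limsup_{n\to\infty}|S_n|\le mr/\lambda+\psi(m)K\quad\text{a.s.}$$

Let $\lambda\to\infty$ through the integers, and then let $m\to\infty$. □

*Proof of Theorems 1.1 and 1.2* For Theorem 1.1, set $a_{nk}=a_k$. Rescale the weights so that $\sum_{k=1}^n|a_{nk}|^\alpha\le n$ for all $n$, or so that $|a_{nk}|\le1$ if $\alpha=\infty$. Put $p=\min(\alpha,2)$ and

$$(w_k,q)=\begin{cases}(|a_k|,\,1)&\text{for Theorem 1.1},\\(1,\,\beta)&\text{for Theorem 1.2}.\end{cases}$$

In both cases $E|X_1|^q<\infty$. By Hölder's inequality, the averages over $1\le k\le n$ of $|a_{nk}|$, $|a_{nk}|^p$, $w_k$ and $w_k^p$ are all at most $1$.

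For a positive integer $M$, let

$$Y_k=X_kI(|X_k|\le M),\qquad Z_k=|X_k|^qI(|X_k|>M).$$

The triangle inequality, together with Hölder's inequality in the case of Theorem 1.2, gives

$$\Big|\frac1n\sum_{k=1}^na_{nk}X_k\Big|\le\Big|\frac1n\sum_{k=1}^na_{nk}Y_k\Big|+\Big(\frac1n\sum_{k=1}^nw_kZ_k\Big)^{1/q}.\tag{2.4}$$

*The first term.* Take $V_{nk}=a_{nk}Y_k/n$. Then $K\le M$ and $T_n\le M^pn^{1-p}$, so Lemma 2.1 applies with $r=2/(p-1)$. It yields

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^na_{nk}Y_k\Big|\le|EY_1|\quad\text{a.s.}\tag{2.5}$$

*The second term.* Take $V_{nk}=w_k\min(Z_k/n,1)$ when $n$ is a power of $2$, and $V_{nk}=0$ otherwise. Then $K\le EZ_1$. For $n=2^j$, both $ET_n$ and $P\{\max_{k\le n}Z_k>n\}$ are at most $nE[\min(Z_1/n,1)^p]$. These bounds are summable in $j$, because $EZ_1<\infty$ and, for $z\ge0$,

$$\sum_{j\ge0}2^j\min(z/2^j,1)^p=\sum_{j\ge0:\,2^j\le z}2^j+z^p\sum_{j\ge0:\,2^j>z}2^{j(1-p)}\le2z+\frac{z}{1-2^{1-p}}.$$

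So Lemma 2.1 applies with $r=1$. Also, by the Borel–Cantelli lemma, a.s. $V_{nk}=w_kZ_k/n$ for all $k\le n$ once $n=2^j$ is large. Since $w_kZ_k\ge0$, comparing each $n$ with the next power of $2$ gives

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nw_kZ_k\le2\limsup_{j\to\infty}\frac1{2^j}\sum_{k=1}^{2^j}w_kZ_k\le2EZ_1\quad\text{a.s.}\tag{2.6}$$

By (2.4)–(2.6),

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^na_{nk}X_k\Big|\le|EY_1|+(2EZ_1)^{1/q}\quad\text{a.s.}$$

As $M\to\infty$, dominated convergence gives $EY_1\to EX_1=0$ and $EZ_1\to0$. This proves both theorems. □

*Remark 2.1* No mixing rate is needed because dependence costs only two terms in Lemma 2.1. Splitting into $m$ classes costs $mr$, which does not change when the array is rescaled and so can be removed. Dependence within the classes costs $\psi(m)K$, which tends to zero.

## 3 Applications

This section is not needed for the main theorems. It recovers the regression results of Hu et al. (2017), which build on Liu and Chen (2005), from a single expansion.

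In the simple linear errors-in-variables model, one observes

$$\eta_k=\theta+\beta x_k+\varepsilon_k,\qquad\xi_k=x_k+\delta_k,\qquad1\le k\le n,\tag{3.1}$$

where the $x_k$ are constants and $\beta$ now denotes the slope. With bars denoting averages over $1\le k\le n$, the least-squares estimators are

$$\hat\beta_n=\frac{\sum_{k=1}^n(\xi_k-\bar\xi_n)\eta_k}{\sum_{k=1}^n(\xi_k-\bar\xi_n)^2},\qquad\hat\theta_n=\bar\eta_n-\hat\beta_n\bar\xi_n.$$

Put $s_n=\sum_{k=1}^n(x_k-\bar x_n)^2$ and $s_n^*=\max\{n,s_n\}$.

**Theorem 3.1** *In (3.1), let the vectors $(\varepsilon_k,\delta_k)$ be ψ-mixing, identically distributed, centered and square integrable, with $E\delta_1^2>0$. Put $\gamma=E(\varepsilon_1\delta_1)-\beta E\delta_1^2$. If $s_n/n\to\infty$, then $\hat\beta_n\to\beta$ a.s. The converse holds when $\gamma\ne0$.*

*Proof* Let $\zeta_k=\varepsilon_k-\beta\delta_k$, $d_n=s_n+nE\delta_1^2$ and $\rho_n=n/d_n\le1/E\delta_1^2$. All limits below hold a.s.

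The weights $\rho_n^{1/2}(x_k-\bar x_n)$ have mean square $s_n/d_n\le1$. By Theorem 1.2 with $\alpha=2$,

$$d_n^{-1}\sum_{k=1}^n(x_k-\bar x_n)\delta_k=o(\rho_n^{1/2}),\qquad d_n^{-1}\sum_{k=1}^n(x_k-\bar x_n)\zeta_k=o(\rho_n^{1/2}).$$

By Theorem 1.1, $\bar\delta_n\to0$, $\bar\zeta_n\to0$, and

$$n^{-1}\sum_{k=1}^n(\delta_k-\bar\delta_n)^2\to E\delta_1^2,\qquad n^{-1}\sum_{k=1}^n(\delta_k-\bar\delta_n)\zeta_k\to\gamma.$$

Since $\xi_k-\bar\xi_n=(x_k-\bar x_n)+(\delta_k-\bar\delta_n)$, we obtain

$$\hat\beta_n-\beta=\frac{d_n^{-1}\sum_{k=1}^n(\xi_k-\bar\xi_n)\zeta_k}{d_n^{-1}\sum_{k=1}^n(\xi_k-\bar\xi_n)^2}=\frac{\gamma\rho_n+o(\rho_n^{1/2})}{1+o(1)}=\gamma\rho_n+o(\rho_n^{1/2}).\tag{3.2}$$

Both assertions follow, because $\rho_n\to0$ exactly when $s_n/n\to\infty$. □

**Theorem 3.2** *Let the errors and $\gamma$ be as in Theorem 3.1, and suppose that $\sup_n n\bar x_n^2/s_n^*<\infty$. If $n\bar x_n/s_n^*\to0$, then $\hat\theta_n\to\theta$ a.s. The converse holds when $\gamma\ne0$.*

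*Proof* The ratio $d_n/s_n^*$ lies between $\min\{1,E\delta_1^2\}$ and $1+E\delta_1^2$. Hence $\rho_n^{1/2}\bar x_n$ is bounded, and $\rho_n\bar x_n\to0$ exactly when $n\bar x_n/s_n^*\to0$. By (3.2),

$$\hat\theta_n-\theta=\bar\zeta_n-(\hat\beta_n-\beta)(\bar x_n+\bar\delta_n)=-\gamma\rho_n\bar x_n+o(1)\quad\text{a.s.},$$

which gives both assertions. □

*Remark 3.1* In Hu et al. (2017), the converse in Theorem 3.2 is printed with the condition $E(\varepsilon_1\delta_1)-E\delta_1^2\ne0$. The factor $\beta$ is missing there, and it is needed. Take $\beta=0$, $x_k=1$, and all errors independent standard normal. The printed condition holds and $n\bar x_n/s_n^*=1$. Yet $\gamma=0$, so the last display gives $\hat\theta_n\to\theta$ a.s.

## 4 Conclusions

For centered, identically distributed ψ-mixing variables and weights satisfying (1.2), the strong law (1.1) follows from two applications of Lemma 2.1. The moment assumptions are those of Hu et al. (2017): a first moment for a sequence of weights, and the moment of order conjugate to $\alpha$ for an array. The lemma handles the bounded part with a large exponent $r$, and the remaining part with $r=1$ along the powers of two.

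Dependence enters only through (2.1). That inequality is not available under φ-mixing in general, so we make no claim on the question of Hu et al. (2017) about φ-mixing sequences with an arbitrary rate.
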